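# Normalizing Flow-based Differentiable Particle Filters at the Monte Carlo Rate in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalizing flow-based differentiable particle filters (NF-DPFs) resample by entropy-regularized optimal transport. Chen and Li bound their mean square error by $O(N^{-1/(2d)})$ for $N$ particles in dimension $d$, whereas classical particle filters achieve $O(N^{-1})$. We close this gap for smooth models without changing the resampler. The error of the NF-DPF is shown to be the sum of a deterministic asymptotic series in the regularization coefficient $\epsilon$, a martingale of size $N^{-1/2}$, and a remainder of size $\epsilon N^{-1/2}+(N\epsilon^{d/2})^{-1}$ up to logarithms. Consequently, a fixed linear combination of $\lfloor d/2\rfloor+1$ runs has mean square error $O(N^{-1})$ in every dimension. It obeys a central limit theorem whose variance is at most that of the particle filter with multinomial resampling. The results cover non-bootstrap proposals, unbounded state spaces and bounded measurable test functions.

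**Index Terms.** Sequential Monte Carlo, differentiable particle filters, normalizing flows, optimal transport, Richardson extrapolation.

## I. Introduction

A particle filter represents the posterior of a latent state by $N$ weighted samples. Its mean square error (MSE) is of order $1/N$, and the state dimension $d$ affects only the constant [3]. Differentiable particle filters replace random resampling by a smooth operation, so that models and proposals can be trained by gradient descent. The NF-DPF of Chen and Li [1] builds these components from normalizing flows and uses the optimal transport resampler of Corenflos et al. [2].

The guarantees for this filter are much weaker than the classical ones. Proposition V.1 of [1] states an MSE bound of order $N^{-1/(2d)}$ for the bootstrap filter on a compact space, with Lipschitz test functions. Its authors attribute the loss to the resampler. We show that the loss can be removed using only the outputs of the existing algorithm. Our contributions are the following.

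- We expand the error of the unmodified NF-DPF to every order in $\epsilon$, with a finite-$N$ remainder whose power of $N$ does not deteriorate over time (Proposition V.1).
- We show that extrapolating $K$ runs gives MSE $N^{-4K/(d+2K)}$, up to logarithms, if $K\le d/2$. If $K>d/2$, it gives MSE $O(1/N)$, with the exact asymptotic constant and a central limit theorem (Proposition V.2).
- We verify all assumptions, including the regularity of the transport maps, for a class of non-linear and multimodal models (Proposition VI.1).

Sections II and III describe the problem and the filter. Section IV defines the estimator, Section V states the results, Section VI gives examples, and Section VII concludes. Proofs are in the appendices.

### A. Related Work

Resampling by optimal transport is due to Reich [4]. Consistency was studied in [4], [5] and a second-order correction in [6]. The entropic version was analyzed in [2] and then in [1], with exponents that vanish as $d$ grows. Recent work changes the resampler. Andersson and Zhao [7] use a diffusion. Li, Meng and Liu [8] use free-support transport and bound the error of one step. Zhao and Jasra [9] sample from an entropic plan and assume a propagation-of-chaos bound. To our knowledge, neither a dimension-free exponent nor a central limit theorem centered at the true posterior was available for the resampler of [2]. Our limiting variance is the one found in [10] for Hilbert-ordered stratified resampling, which is not differentiable.

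Several ingredients are borrowed. Richardson extrapolation in $\epsilon$ was applied to transport costs by Chizat et al. [11], and to self-transport in [12]. Sharing the noise between runs to preserve the variance is an idea of Pagès [13]. Small-$\epsilon$ expansions for continuous marginals are studied in [14]–[17], and our leading-order ansatz is that of Pal [15]. For fixed $\epsilon$, empirical plans are linearized in [18], [19] by projection onto additive functions.

The main new ingredient is Lemma B.4. It bounds the error of this linearization, for arbitrary particle clouds, with only logarithmic losses as $\epsilon\to0$.

## II. Problem Statement

Consider a state-space model on $\mathbb R^d$ at times $0\le t\le T$, with transition densities $f_t(x|z)$ and likelihoods $g_t(x)$. Observations and network parameters are fixed and omitted from the notation. At $t=0$ no kernel depends on $z$, and we set $\beta_{-1}=\delta_0$. Define
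$$\ell_t(x|z)=g_t(x)f_t(x|z),\qquad L_t\psi(z)=\int\ell_t(x|z)\psi(x)\,dx,\qquad Z_t=\beta_{t-1}(L_t1).$$
The posterior is $\beta_t=\beta_{t-1}L_t/Z_t$, and we wish to estimate $\beta_t(\psi)=\int\psi\,d\beta_t$. A measure and its density share the same symbol.

## III. Preliminaries

### A. Propagation and Weighting

Let $\xi_t^i$ be independent standard Gaussian vectors and let $\tilde x_{-1}^i=0$. The proposal flow $\Gamma_t$ generates
$$x_t^i=\Gamma_t(\tilde x_{t-1}^i,\xi_t^i)\sim q_t(\cdot|\tilde x_{t-1}^i).$$
The normalized weights are $w_t^i\propto\omega_t(\tilde x_{t-1}^i,x_t^i)$, where $\omega_t(z,x)=\ell_t(x|z)/q_t(x|z)$. Write $Q_t$ for the kernel with density $q_t$, and put
$$\alpha_t=\beta_{t-1}Q_t,\qquad \alpha_{t,N}=\frac1N\sum_i\delta_{x_t^i},\qquad \beta_{t,N}=\sum_iw_t^i\delta_{x_t^i}.$$
For the bootstrap choice $q_t=f_t$, the measure $\alpha_t$ is the predictive distribution.

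### B. Optimal Transport Resampling

Let $P$ minimize $\sum_{i,j}P_{ij}\big(\frac12|x_t^i-x_t^j|^2+\epsilon\log P_{ij}\big)$ among non-negative matrices with row sums $1/N$ and column sums $w_t^j$. The factor $\frac12$ only rescales the coefficient used in [1], [2]. The resampled particles and their empirical measure are
$$\tilde x_t^i=N\sum_jP_{ij}x_t^j,\qquad \rho_{t,N}=\frac1N\sum_i\delta_{\tilde x_t^i}.$$
As in the analysis of [1], resampling takes place at every step and $P$ is computed exactly.

## IV. Extrapolated Normalizing Flow-based Differentiable Particle Filters

Fix $K\ge1$ and let $\epsilon_N=N^{-2/(d+2K)}$. Run the NF-DPF with each of the coefficients $\epsilon_N,2\epsilon_N,\dots,K\epsilon_N$, using the same noise $(\xi_t^i)$. If $\beta_{t,N}^{[j]}$ is the output of run $j$, return
$$\beta_{t,N}^{\rm ex}(\psi)=\sum_{j=1}^K(-1)^{j-1}\binom Kj\beta_{t,N}^{[j]}(\psi).\tag{1}$$
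Define $\alpha_{t,N}^{\rm ex}$ in the same way. These are signed measures of mass one. They are differentiable in the network parameters whenever the individual runs are.

## V. Theoretical Analysis

Call a smooth function *tempered* if it and each of its derivatives grow at most polynomially.

**Assumption V.1.** For $t\le T$, the functions $\log q_t$ and $\log\ell_t$ are tempered on $\mathbb R^{2d}$, and $q_t$ and $\omega_t$ are bounded. The map $\Gamma_t$ is continuous and $|\Gamma_t(z,\xi)|\le C(1+|z|+|\xi|)$.

**Assumption V.2.** For $t<T$, the optimal transport map $\mathbf T_t=\nabla\varphi_t$ from $\alpha_t$ to $\beta_t$ and its inverse are $\lambda$-Lipschitz.

**Assumption V.3.** For $t<T$, we have $-x\cdot\nabla\log\beta_t(x)\ge c|x|^2-C$ for some $c,C>0$.

For fixed $t$ and $\psi$, set $\psi_t=\psi-\beta_t(\psi)$ and $\psi_{s-1}=L_s\psi_s/Z_s$, so that $\beta_s(\psi_s)=0$. The propagation noise enters through
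$$M_s(\phi)=\frac1N\sum_i\big[\omega_s(\tilde x_{s-1}^i,x_s^i)\phi(x_s^i)-L_s\phi(\tilde x_{s-1}^i)\big],\qquad \mathcal M_t(\psi)=\sum_{s=0}^t\frac{M_s(\psi_s)}{Z_s}.$$
We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and
$$\sigma_t^2(\psi)=\sum_{s=0}^tZ_s^{-2}\int\operatorname{Var}_{x\sim q_s(\cdot|z)}\big[\omega_s(z,x)\psi_s(x)\big]\,\beta_{s-1}(dz).$$

**Proposition V.1.** *Under Assumptions V.1–V.3 there are finite signed measures $\beta_{t,k}$, depending only on the model and the proposal, with the following property. Fix $K\ge1$, $p\ge2$, $\kappa>0$ and $0<\gamma<2/d$, and run the NF-DPF with $\epsilon=\kappa N^{-\gamma}$. There is a constant $C$ such that, for all $N\ge2$, $t\le T$ and measurable $\psi$ with $|\psi|\le1$,*
$$\Big\|\beta_{t,N}(\psi)-\beta_t(\psi)-\sum_{k=1}^{K-1}\epsilon^k\beta_{t,k}(\psi)-\mathcal M_t(\psi)\Big\|_p\le C\epsilon^K+C(\log N)^C\Big(\frac{\epsilon}{\sqrt N}+\frac1{N\epsilon^{d/2}}\Big).\tag{2}$$
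*The first coefficient is*
$$\beta_{t,1}(\psi)=-\frac12\sum_{s=0}^{t-1}\alpha_s\big(\operatorname{tr}[\nabla^2\varphi_s\,(\nabla^2\psi_s)\circ\mathbf T_s]\big).\tag{3}$$

**Proposition V.2.** *Let Assumptions V.1–V.3 hold and let $K>d/2$. There are constants $c_t$ such that, for all $N\ge2$ and all bounded measurable $\psi$,*
$$\mathbb E\big[(\alpha_{t,N}^{\rm ex}(\psi)-\alpha_t(\psi))^2\big]+\mathbb E\big[(\beta_{t,N}^{\rm ex}(\psi)-\beta_t(\psi))^2\big]\le c_t\frac{\|\psi\|_\infty^2}{N}.\tag{4}$$
*Moreover, $\sqrt N\,(\beta_{t,N}^{\rm ex}(\psi)-\beta_t(\psi))$ converges in law to $\mathcal N(0,\sigma_t^2(\psi))$, and its second moment converges to $\sigma_t^2(\psi)$. If instead $K\le d/2$, then (4) holds with $1/N$ replaced by $(\log N)^CN^{-4K/(d+2K)}$.*

The proofs are in Appendices B and C. The order $1/N$ is exact whenever $\sigma_t^2(\psi)>0$. With multinomial resampling and the same proposal, the asymptotic variance is $\sigma_t^2(\psi)+\sum_{s=0}^{t-1}\beta_s(\psi_s^2)$ [3]. At equal $N$, the estimator (1) is therefore asymptotically at least as accurate, although it costs $K$ runs of a more expensive filter.

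Our hypotheses and those of [1] are not nested. We do not need compactness, the two stability assumptions of [1] on transition and weighting, bootstrap proposals or Lipschitz test functions. We do need smooth positive densities, a tail condition and a Lipschitz inverse of $\mathbf T_t$. The constants depend on $d$ and $T$.

## VI. Examples

### A. Flows That Are Affine Outside a Compact Set

**Proposition VI.1.** *Suppose that each $f_t(\cdot|z)$ and each $q_t(\cdot|z)$ is generated as $\mathcal T(m(z)+\Sigma^{1/2}\xi)$, where $\Sigma\succ0$ and the triple $(\mathcal T,m,\Sigma)$ may vary from kernel to kernel. Suppose that:*

1. *$\mathcal T$ is a smooth diffeomorphism equal to the identity outside a compact set;*
2. *$m$ is constant for $t=0$, and for $t\ge1$ it is smooth and equals an invertible affine map outside a compact set;*
3. *$-\log g_t$ is smooth and equals, outside a compact set, a polynomial of degree at most two that is bounded below;*
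4. *$\omega_t$ is bounded, which is automatic if $q_t=f_t$.*

*Then Assumptions V.1–V.3 hold.*

Neither the compact sets nor the non-linearities inside them need be small. The proof is in Appendix D.

### B. A Linear Gaussian Model

Take the bootstrap filter with $x_0\sim\mathcal N(0,I)$, $g_0(x)=e^{-3|x|^2/2}$, $f_1(\cdot|z)=\mathcal N(z,I)$ and $g_1=1$. Let $\psi$ be the cosine of the first coordinate. Then $\mathbf T_0(x)=x/2$, and (3) gives $\beta_{1,1}(\psi)=\frac14e^{-5/8}$. For small $\gamma$, the MSE of a single run is therefore of exact order $\epsilon^2$. In particular, in our setting the condition $\epsilon=o(1/\log N)$ used in [1] does not by itself give any prescribed polynomial rate.

## VII. Conclusion

When $N\epsilon^d$ grows polynomially, the leading errors of the NF-DPF are a deterministic bias and ordinary Monte Carlo noise. Finitely many runs cancel the bias to the required order and recover the classical rate in every dimension. We do not claim that $\lfloor d/2\rfloor+1$ runs are necessary. Time-uniform constants and state spaces with boundaries are not treated.

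## References

[1] X. Chen and Y. Li, "Normalizing flow-based differentiable particle filters," arXiv:2403.01499.

[2] A. Corenflos, J. Thornton, G. Deligiannidis and A. Doucet, "Differentiable particle filtering via entropy-regularized optimal transport," ICML, 2021.

[3] N. Chopin and O. Papaspiliopoulos, *An Introduction to Sequential Monte Carlo*, Springer, 2020.

[4] S. Reich, "A nonparametric ensemble transform method for Bayesian inference," *SIAM J. Sci. Comput.*, 2013.

[5] A. Myers et al., "Sequential ensemble transform for Bayesian inverse problems," arXiv:1909.09591.

[6] W. Acevedo, J. de Wiljes and S. Reich, "Second-order accurate ensemble transform particle filters," *SIAM J. Sci. Comput.*, 2017.

[7] J. R. Andersson and Z. Zhao, "Diffusion differentiable resampling," arXiv:2512.10401.

[8] M. Li, C. Meng and J. S. Liu, "Free-support Wasserstein resampling in sequential Monte Carlo," arXiv:2610.17924.

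[9] K. Zhao and A. Jasra, "On sequential entropic optimal transport filter and its multilevel variants," arXiv:2611.01752.

[10] M. Gerber, N. Chopin and N. Whiteley, "Negative association, ordering and convergence of resampling methods," *Ann. Statist.*, 2019.

[11] L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard and G. Peyré, "Faster Wasserstein distance estimation with the Sinkhorn divergence," NeurIPS, 2020.

[12] "Higher-order expansions and bias correction for entropic self-transport," arXiv:2612.51171.

[13] G. Pagès, "Multi-step Richardson–Romberg extrapolation: remarks on variance control and complexity," *Monte Carlo Methods Appl.*, 2007.

[14] G. Conforti and L. Tamanini, "A formula for the time derivative of the entropic cost and applications," *J. Funct. Anal.*, 2021.

[15] S. Pal, "On the difference between entropic cost and the optimal transport cost," *Ann. Appl. Probab.*, 2024.

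[16] G. Mordant, "The entropic optimal (self-)transport problem," arXiv:2412.12007.

[17] G. Mulcahy and S. Pal, "Diffusion approximations to Schrödinger bridges and the convergence of entropic potentials," arXiv:2609.22595.

[18] Z. Harchaoui, L. Liu and S. Pal, "Asymptotics of discrete Schrödinger bridges via chaos decomposition," *Bernoulli*, 2024.

[19] A. González-Sanz, J.-M. Loubes and J. Niles-Weed, "Weak limits of entropy regularized optimal transport," arXiv:2207.07427.

[20] L. Caffarelli, "Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation," *Ann. of Math.*, 1990.

[21] D. Bakry, F. Barthe, P. Cattiaux and A. Guillin, "A simple proof of the Poincaré inequality for a large class of probability measures," *Electron. Commun. Probab.*, 2008.

[22] D. Cordero-Erausquin and A. Figalli, "Regularity of monotone transport maps between unbounded domains," *Discrete Contin. Dyn. Syst.*, 2019.

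[23] D. Gilbarg and N. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

[24] L. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, 2000.

[25] M. Colombo and M. Fathi, "Bounds on optimal transport maps onto log-concave measures," arXiv:1910.09035.

[26] M. Colombo, A. Figalli and Y. Jhaveri, "Lipschitz changes of variables between perturbations of log-concave measures," arXiv:1510.03687.

[27] M. Gwóźdź, "Caffarelli estimates under Lipschitz perturbations," arXiv:2609.04052.

## Appendix A. Optimal Transport Background

Besides standard interior elliptic estimates [23], we use four known facts.

- **(F1)** The entropic plan has the form $P_{ij}=a_ib_j\exp(x^i\cdot x^j/\epsilon)$ with $a_i,b_j>0$ [2].
- **(F2)** Suppose $\lambda^{-1}I\preceq\nabla^2\varphi\preceq\lambda I$ on the unit ball and $\log\det\nabla^2\varphi$ is 1-Lipschitz there. Then $\nabla^2\varphi$ is bounded in $C^{1/2}$ on the half ball, in terms of $d$ and $\lambda$ only [20].
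- **(F3)** A smooth probability density $e^{-W}$ with $x\cdot\nabla W(x)\ge c|x|$ outside a ball satisfies a Poincaré inequality [21].
- **(F4)** The optimal map between smooth positive densities on $\mathbb R^d$ is a smooth diffeomorphism of $\mathbb R^d$ [22].

Write $\langle x\rangle=1+|x|$.

**Lemma A.1.** *The densities $\alpha_t,\beta_t$ are bounded and sub-Gaussian, and their logarithms are tempered. If $F$ is tempered, so is*
$$x\mapsto\alpha_t(x)^{-1}\int F(z,x)q_t(x|z)\,\beta_{t-1}(dz),$$
*and likewise with $(\beta_t,\ell_t)$ in place of $(\alpha_t,q_t)$. The functions $L_t\psi$ are bounded and tempered, uniformly over $|\psi|\le1$.*

*Proof.* Boundedness follows from that of $q_t$ and from $\beta_t\le C\alpha_t$. Sub-Gaussianity follows by induction from this inequality and the growth of $\Gamma_t$.

Integrating over $|z|\le1$ gives $\alpha_t(x)\ge\exp(-C\langle x\rangle^n)$ for some $n$. As $q_t$ is bounded and $\beta_{t-1}$ is sub-Gaussian, the region $|z|>C'\langle x\rangle^n$ contributes at most $\alpha_t(x)$ to the displayed integral when $C'$ is large. The remaining region contributes at most a polynomial times $\alpha_t(x)$. Derivatives of $Fq_t$ are again tempered multiples of $q_t$, so the quotient and $\log\alpha_t$ are tempered. The same argument applies to $\ell_t$.

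Finally, each $z$-derivative of $\ell_t$ is bounded by $C\langle z\rangle^n\langle x\rangle^nq_t$, whose integral in $x$ is $O(\langle z\rangle^{2n})$. ∎

Fix $t<T$ and drop the time index. Put $W=-\log\beta$. The Monge–Ampère equation reads $\log\det\nabla^2\varphi=\log\alpha+W\circ\mathbf T$. Define
$$\mathcal Lw=\alpha^{-1}\nabla\cdot\big(\alpha(\nabla^2\varphi)^{-1}\nabla w\big)=\operatorname{tr}[(\nabla^2\varphi)^{-1}\nabla^2w]-\nabla W(\mathbf T)\cdot\nabla w.$$
The two expressions agree because the cofactor matrix of $\nabla^2\varphi$ is divergence-free.

**Lemma A.2.** *The maps $\mathbf T$ and $\mathbf T^{-1}$ are tempered, and $\alpha$ satisfies a Poincaré inequality. For tempered $e$ with $\alpha(e)=0$, the equation $\mathcal Lw=e$ has a tempered solution with $\alpha(w)=0$. The bound on each derivative of $w$ is linear in polynomial bounds on finitely many derivatives of $e$.*

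*Proof.* The local Lipschitz constant of $\log\alpha+W\circ\mathbf T$ grows polynomially. Rescale $\varphi$ quadratically on balls of radius $c\langle x\rangle^{-n}$. Apply (F2), then Schauder estimates to the differentiated equation. Every derivative of $\varphi$ is thus polynomially bounded. The inverse function rule handles $\mathbf T^{-1}$. By (F3), $\beta$ satisfies a Poincaré inequality, and so does its Lipschitz image $\alpha$.

The Lax–Milgram theorem gives a centered solution $w\in H^1(\alpha)$. Interior estimates show that it is smooth and bound it on any fixed ball. Normalize $\varphi\ge1$, so that $\varphi\asymp\langle x\rangle^2$, and choose $n\ge1$ with $|e|\le C\varphi^n$. Since $\mathcal L\varphi=d-\mathbf T\cdot\nabla W(\mathbf T)$, Assumption V.3 gives $\mathcal L\varphi^n\le-c\varphi^n$ outside a ball.

For large $C'$, the functions $w_\pm=\pm w-C'\varphi^n$ are negative on that ball and satisfy $\mathcal Lw_\pm\ge0$ outside it. Testing against the positive part of $w_\pm$ shows that this positive part has zero gradient, hence vanishes. So $|w|\le C'\varphi^n$. Rescaled Schauder estimates bound the derivatives. ∎

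## Appendix B. Proof of Proposition V.1

We prove five lemmas on one resampling step and then argue by induction on time. We may assume that $N$ is large. Put $\tau=(N\epsilon^{d/2})^{-1}$, so that $N^{-1}\le\tau\le N^{-c}$.

We write $X\lesssim Y$ or $X=\tilde O(Y)$ for $|X|\le C(\log N)^CY$. Formal power series in $\epsilon$ are truncated at a large fixed order $M$. A quantity is *negligible* if it is $O(N^{-n})$, where $n$ can be made arbitrarily large by the choice of $M$.

Let $B=[-R,R]^d$, where $R\in[\log N,\log N+1]$ is a multiple of $\sqrt\epsilon$. Tempered functions and their derivatives are $\tilde O(1)$ on $B$. The set $\{|x|\ge R-2\}$ has negligible mass under every $\alpha_t$ and $\beta_t$.

### A. The Deterministic Series

Parametrize the target point of the transport problem as $y=\mathbf T(x')$. Set
$$D(x,x')=\varphi(x)-\varphi(x')-y\cdot(x-x'),\qquad \mathsf k(x,x')=\frac{\alpha(x)\sqrt{\det\nabla^2\varphi(x)}}{(2\pi\epsilon)^{d/2}}\,e^{-D(x,x')/\epsilon}.$$
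Assumption V.2 gives $D\asymp|x-x'|^2$.

We use Laplace's method in the following form. If $F,G$ are tempered and $G(x,x)=0$, then
$$\alpha(x)^{-1}\int_BFe^G\,\mathsf k\,dx'=\sum_{j=0}^M\epsilon^jF_j(x)+\tilde O(\epsilon^{M+1})\tag{5}$$
uniformly over $x\in B$ at distance at least 1 from $\partial B$. The $F_j$ are tempered, and $F_0(x)=F(x,x)$.

Indeed, put $x'=x+\sqrt\epsilon\,\zeta$. Since $|G|\lesssim|x-x'|$, the range $|\zeta|>\log N$ is negligible. On the rest, $D/\epsilon=\frac12\zeta^\top\nabla^2\varphi(x)\zeta+\tilde O(\sqrt\epsilon)$. Taylor's formula expands the integrand as a Gaussian density times powers of $\sqrt\epsilon$, whose coefficients are polynomials in $\zeta$ with tempered coefficients. Odd powers carry odd polynomials and integrate to zero.

The same expansion holds with the variables exchanged. By Fubini's theorem, the two expansions have equal $\alpha$-integrals, coefficient by coefficient. We call this the *Fubini identity*.

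Applied to functions of the integration variable, the two expansions define series of differential operators
$$\mathsf K=I+\epsilon\mathsf K_1+\cdots,\qquad\mathsf K^*=I+\epsilon\mathsf K_1^*+\cdots,$$
which are formally adjoint in $L^2(\alpha)$. Both $\mathsf K_1$ and $\mathsf K_1^*$ have principal part $\frac12\operatorname{tr}[(\nabla^2\varphi)^{-1}\nabla^2]$. Hence $\mathsf K_1+\mathsf K_1^*-\mathcal L$ is real, symmetric and of order at most one, so it is a multiplication operator. If $\mathsf A,\mathsf A'$ denote $\mathsf K_1,\mathsf K_1^*$ without their zeroth-order terms, then
$$\mathsf A+\mathsf A'=\mathcal L.\tag{6}$$

A *perturbation* of $\alpha$ is a formal series $\alpha(1+\sum_{k\ge1}\epsilon^ke_k)$ with $e_k$ tempered and $\alpha(e_k)=0$.

**Lemma B.1.** *For perturbations $\hat\mu,\hat\nu$ of $\alpha$, there are formal series $a,b$ with tempered coefficients such that $a+b=O(\epsilon)$ and*
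$$\alpha e^a\mathsf Ke^b=\hat\mu,\qquad\alpha e^b\mathsf K^*e^a=\hat\nu.$$

*Proof.* Write $[v,w]=\nabla v^\top(\nabla^2\varphi)^{-1}\nabla w$. The series
$$\mathsf G(b)=\log(e^{-b}\mathsf Ke^b)=\epsilon\big(\mathsf K_11+\mathsf Ab+\tfrac12[b,b]\big)+O(\epsilon^2)$$
has tempered coefficients, as does its analogue $\mathsf G^*(a)$. Given $b$, the first equation is solved by $a=\log(\hat\mu/\alpha)-b-\mathsf G(b)$. The left side of the second equation is then $\hat\nu e^E$, where
$$E=\log(\hat\mu/\hat\nu)-\mathsf G(b)+\mathsf G^*(a)=O(\epsilon).$$
Suppose $E=\epsilon^{k+1}e+O(\epsilon^{k+2})$ with $k\ge0$. The Fubini identity gives $\hat\nu(e^E)=\hat\mu(1)=1$, so $\alpha(e)=0$.

Replace $b$ by $b+\epsilon^kw$. Then $a$ changes by $-\epsilon^kw+O(\epsilon^{k+1})$. The quadratic term $[a,a]-[b,b]=[a+b,a-b]$ changes only by $O(\epsilon^{k+1})$, because $a+b=O(\epsilon)$. By (6), $E$ changes by $-\epsilon^{k+1}\mathcal Lw+O(\epsilon^{k+2})$. Choose $\mathcal Lw=e$ by Lemma A.2 and continue inductively. ∎

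For tempered $F(x,x')$, let $\mathsf E_1F(x)$ be the Laplace series of $\hat\mu(x)^{-1}\int Fe^{a(x)+b(x')}\mathsf k\,dx'$. Define $\mathsf E_2F(x')$ symmetrically, with $\hat\nu$. These are formal conditional expectations, and the Fubini identity gives $\hat\mu(\mathsf E_1F)=\hat\nu(\mathsf E_2F)$. The formal barycentric map is $\mathbf S=\mathsf E_1y=\mathbf T+O(\epsilon)$.

Call a bounded function $h$, possibly depending on $N$, *admissible* if $|h|\le C$ and $|\partial^jh(z)|\lesssim\langle z\rangle^{n_j}$ for every $j$. Put
$$H(x,x')=h(y)-h(\mathbf S(x))-\nabla h(\mathbf S(x))\cdot(y-\mathbf S(x)).$$

**Lemma B.2.** *For admissible $h$ there are formal series $u,v=O(\epsilon)$ such that $r(x,x')=H(x,x')-u(x)-v(x')$ satisfies $\mathsf E_1r=\mathsf E_2r=0$. Their coefficients are tempered, with constants $\tilde O(1)$. Moreover,*
$$\hat\nu(h\circ\mathbf T)-\hat\mu(h\circ\mathbf S)=\hat\mu(u)+\hat\nu(v)=\frac\epsilon2\alpha\big(\operatorname{tr}[\nabla^2\varphi\,(\nabla^2h)\circ\mathbf T]\big)+O(\epsilon^2).\tag{7}$$

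*Proof.* For a function $w$ of the integration variable,
$$\mathsf E_1w=w+\epsilon(\mathsf Aw+[b,w])+O(\epsilon^2),\qquad\mathsf E_2w=w+\epsilon(\mathsf A'w+[a,w])+O(\epsilon^2).$$
Hence $\mathsf E_2\mathsf E_1=I+\epsilon\mathcal L+O(\epsilon^2)$.

The constant coefficient of $H$ vanishes to second order on the diagonal, and its coefficient of $\epsilon$ vanishes on the diagonal. Therefore $\mathsf E_1H$ and $\mathsf E_2H$ both equal $\frac\epsilon2\operatorname{tr}[\nabla^2\varphi\,(\nabla^2h)\circ\mathbf T]+O(\epsilon^2)$.

Set $u=\mathsf E_1(H-v)$. It remains to solve
$$(I-\mathsf E_2\mathsf E_1)v=\mathsf E_2H-\mathsf E_2\mathsf E_1H.$$
The right side is $O(\epsilon^2)$. For every $v$, both sides have zero $\hat\nu$-integral, so the leading coefficient of their difference has zero $\alpha$-mean. Lemma A.2 now determines the coefficients of $v$ successively, starting at order $\epsilon$. Each member of (7) equals $\hat\mu(\mathsf E_1H)$. ∎

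We can now define the series in (2). Start from $\hat\rho_{-1}=\delta_0$ and put
$$\hat\alpha_t=\hat\rho_{t-1}Q_t,\qquad\hat\beta_t=\frac{\hat\rho_{t-1}L_t}{\hat\rho_{t-1}(L_t1)}=\beta_t+\sum_{k\ge1}\epsilon^k\beta_{t,k},\qquad\hat\rho_t(h)=\hat\alpha_t(h\circ\mathbf S_t).\tag{8}$$
Here $\mathbf S_t$ is built from $\hat\mu=\hat\alpha_t$ and $\hat\nu=(\mathbf T_t^{-1})_\#\hat\beta_t$. By Taylor's formula, each coefficient of $\hat\rho_t(h)$ is the $\beta_t$-integral of a differential operator with tempered coefficients applied to $h$. By Lemma A.1, $\hat\alpha_{t+1}$ and $\hat\beta_{t+1}$ are perturbations of $\alpha_{t+1}$ and $\beta_{t+1}$. The recursion is therefore well defined. Denote the truncations by $\alpha_t^\epsilon,\beta_t^\epsilon,\rho_t^\epsilon$.

### B. Stability of One Resampling Step

From now on $a,b,\mathbf S,u,v$ denote truncated series, and $H,r$ are the functions built from them. Let $\mu,\nu$ be the truncations of $\hat\mu,\hat\nu$, restricted to $B$. Both equal $(1+\tilde O(\epsilon))\alpha$ there. Set
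$$\mathsf p(x,x')=\frac{e^{a(x)+b(x')}\,\mathsf k(x,x')}{\mu(x)\nu(x')}.$$

Partition $B$ into cubic *cells* $A$ of side $\sqrt\epsilon$. Let $|A-A'|$ be the distance between centers divided by $\sqrt\epsilon$, and write $A\sim A'$ if the closures meet. We have $\alpha(A)/\alpha(A')\le e^{o(1)|A-A'|}$ and $a(x)+b(x')=\tilde O(\epsilon+|x-x'|)$. Hence
$$\frac c{\alpha(A)}e^{-C|A-A'|^2}\le\mathsf p\le\frac C{\alpha(A)}e^{-c|A-A'|^2}\quad\text{on }A\times A'.\tag{9}$$
By (5) and Lemmas B.1 and B.2,
$$\int\mathsf p\,d\nu\approx1,\quad\int\mathsf p\,d\mu\approx1,\quad\int(y-\mathbf S(x))\mathsf p\,d\nu\approx0,\quad\int r\mathsf p\,d\nu\approx0,\quad\int r\mathsf p\,d\mu\approx0.\tag{10}$$
Here $\mu$ integrates $x$ and $\nu$ integrates $x'$. The errors are negligible except within distance 1 of $\partial B$, where they are $\tilde O(1)$. They are thus negligible in $L^2$ of any measure that gives each cell mass at most $C\alpha(A)$.

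**Lemma B.3.** *If $\sum_A\alpha(A)w_A=0$ and $\max_A|w_A|\le N^C$, then, up to a negligible term,*
$$\sum_A\alpha(A)w_A^2\le\frac C\epsilon\sum_{A\sim A'}\alpha(A)(w_A-w_{A'})^2.$$

*Proof.* Mollify $w=\sum_Aw_A1_A$ at scale $\sqrt\epsilon$ to obtain $\tilde w$. On a cell $A$ not touching $\partial B$,
$$|w-\tilde w|+\sqrt\epsilon\,|\nabla\tilde w|\le C\max_{A'\sim A}|w_A-w_{A'}|.$$
The rest of $\mathbb R^d$ has negligible mass. Apply the Poincaré inequality for $\alpha$ to $\tilde w$. ∎

Let $\mu_N,\nu_N$ be any finitely supported probability measures on $B$. Let $P$ be the entropic plan from $\mu_N$ to $\mathbf T_\#\nu_N$, written in the variables $(x,x')$, and let $\mathbf S_N(x)=\int y\,P(dx'|x)$. Put $\|w\|_A=\max_{|j|\le d+1}\epsilon^{|j|/2}\sup_A|\partial^jw|$ and
$$\Delta_A=\sup_{\|w\|_A\le1}\big(|(\mu_N-\mu)(w1_A)|+|(\nu_N-\nu)(w1_A)|\big),\qquad\mathcal D=\frac1N+\sum_A\min\Big\{\frac{\Delta_A^2}{\alpha(A)},\Delta_A\Big\}.$$

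**Lemma B.4.** *We have $\mu_N(|\mathbf S_N-\mathbf S|^2)\lesssim\mathcal D$. For admissible $h$, we have $|P(r)|\lesssim\mathcal D$.*

*Proof.* **Step 1: good cells.** Call $A$ *good* if $\Delta_A\le\alpha(A)/4$, and *bad* otherwise. On good cells, $\mu_N(A)\asymp\nu_N(A)\asymp\alpha(A)$. The bad cells have total mass at most $C\mathcal D$ under each of $\alpha,\mu_N,\nu_N$.

Let $\mu^g,\nu^g$ be the restrictions of $\mu_N,\nu_N$ to the good cells, and put $\delta_A=\min\{\Delta_A/\alpha(A),1\}$. Then $\sum_A\alpha(A)\delta_A^2\le\mathcal D$, and on every cell
$$|(\mu^g-\mu)(w1_A)|+|(\nu^g-\nu)(w1_A)|\le C\alpha(A)\delta_A\|w\|_A.\tag{11}$$

Let $k$ be any of the kernels $\mathsf p$, $(y-\mathbf S(x))\mathsf p/\sqrt\epsilon$ and $r\mathsf p/\epsilon$. We have $|r|\lesssim\epsilon+|x-x'|^2$, $|\nabla r|\lesssim\epsilon+|x-x'|$ and $|\nabla D|\le C|x-x'|$, and the higher derivatives of $r$ and $D$ are $\tilde O(1)$. Together with (9), this gives
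$$\epsilon^{|j|/2}|\partial^jk|\lesssim\alpha(A')^{-1}e^{-c|A-A'|^2}\quad\text{on }A\times A'$$
for each fixed $j$. Put $\bar\delta_A=\sum_{A'}e^{-c|A-A'|^2}\delta_{A'}$. By (11) and Cauchy–Schwarz,
$$\Big\|\int k\,d(\nu^g-\nu)\Big\|_A+\Big\|\int k\,d(\mu^g-\mu)\Big\|_A\lesssim\bar\delta_A,\qquad\sum_A\alpha(A)\bar\delta_A^2\le C\mathcal D.\tag{12}$$

**Step 2: potentials.** The kernel $\mathsf p$ is $e^{x\cdot y/\epsilon}$ times a function of $x$ times a function of $x'$. By (F1),
$$P=e^\vartheta\,\mathsf p\,\mu_N\otimes\nu_N,\qquad\vartheta(x,x')=U(x)-V(x').$$
Extend $U$ to $B$ by $U(x)=-\log\int e^{-V}\mathsf p(x,\cdot)\,d\nu_N$. We have $\nabla_x\log\mathsf p=(y-\mathbf S(x))/\epsilon+\tilde O(1)$ and $\nabla_x^2\log\mathsf p\succeq-C\epsilon^{-1}I$. The Hessian of $-U$ is an average of $\nabla_x^2\log\mathsf p$ plus a covariance matrix. Therefore
$$|\nabla U|\lesssim\epsilon^{-1},\qquad\nabla^2U\preceq C\epsilon^{-1}I,\qquad\nabla U=\frac{\mathbf S-\mathbf S_N}\epsilon+\tilde O(1)\ \text{ at the atoms of }\mu_N.\tag{13}$$
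Since $V=\log\int e^U\mathsf p\,d\mu_N$ and $|\log\mathsf p|\lesssim\epsilon^{-1}$, we also have $|\vartheta|\lesssim\epsilon^{-1}$.

Define $P^0=\mathsf p\,\mu^g\otimes\nu^g$ and $J=P^0(\vartheta(e^\vartheta-1))$. The convex function $\Phi(s)=e^s-1-s$ satisfies
$$c\min\{s^2,|s|\}\le\Phi(s)\le s(e^s-1),\qquad\text{and also}\qquad\frac{(e^s-1)^2}{e^s+1}\le s(e^s-1).\tag{14}$$
Call $(x,x')$ *far* if $|x-x'|>\sqrt\epsilon\log N$, and *near* otherwise. Up to a negligible term,
$$\int_{\rm far}|x-x'|^2(1+|\vartheta|+e^\vartheta)\,dP^0\le C\epsilon J.\tag{15}$$
Indeed, for small $c'$ the part where $\vartheta\le c'|x-x'|^2/\epsilon$ is negligible by (9). On the other part, the integrand is at most $C\epsilon\,\vartheta(e^\vartheta-1)$.

**Step 3: the barycentric map.** Let $m(x)\in[0,1]$ be the mass that $P(\cdot|x)$ gives to bad cells. Then $\mu^g(m^2)\le C\mathcal D$. At an atom of $\mu^g$,
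$$\mathbf S_N-\mathbf S=\tilde O(m)+\int(y-\mathbf S)\mathsf p\,d\nu^g+\int(y-\mathbf S)(e^\vartheta-1)\mathsf p\,d\nu^g.$$
By (10) and (12), the middle term has squared $L^2(\mu^g)$ norm $\lesssim\mathcal D$.

For the last term, apply Cauchy–Schwarz with respect to $(e^\vartheta+1)\mathsf p(x,\cdot)\nu^g$, a measure of mass at most $C$. The square of the term is at most
$$C\int|y-\mathbf S|^2\frac{(e^\vartheta-1)^2}{e^\vartheta+1}\,\mathsf p\,d\nu^g.$$
Use (14) on near pairs and (15) on far pairs. Adding the bad cells, we obtain
$$\mu_N(|\mathbf S_N-\mathbf S|^2)\lesssim\epsilon J+\mathcal D.\tag{16}$$

**Step 4: the bound on $J$.** On a good cell, let $U_A$ and $V_A$ be the means of $U$ and $V$ under $\mu^g$ and $\nu^g$. Let $e_A$ be the $\mu^g$-mean of $|\mathbf S_N-\mathbf S|$. On a bad cell, let $U_A$ be the value of $U$ at the center. Add the same constant to $U$ and $V$ so that $\sum_A\alpha(A)U_A=0$.

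The lower bound in (9) and Jensen's inequality give $\sum\alpha(A)\Phi(U_A-V_{A'})\le CJ$, where the sum is over good $A\sim A'$, including $A=A'$. Write $U_A-U_{A'}=(U_A-V_{A'})-(U_{A'}-V_{A'})$ and use (14). This gives
$$\sum_{A\sim A'\ \rm good}\alpha(A)\min\{(U_A-U_{A'})^2,1\}\le CJ.$$

To handle large increments, apply the Hessian bound (13) in both directions between an atom in $A$ and an atom in $A'$, and average. The result is $|U_A-U_{A'}|\le C+C\epsilon^{-1/2}(e_A+e_{A'})$. Hence, for good neighbors,
$$(U_A-U_{A'})^2\le C\min\{(U_A-U_{A'})^2,1\}+C\epsilon^{-1}(e_A^2+e_{A'}^2).$$
If one of the two cells is bad, use $(U_A-U_{A'})^2\lesssim\epsilon^{-1}$, which follows from (13). With (16), we obtain
$$\sum_{A\sim A'}\alpha(A)(U_A-U_{A'})^2\lesssim J+\epsilon^{-1}\mathcal D.$$

On a good cell, (9) and Jensen's inequality also give
$$\mu^g((U-U_A)^21_A)+\nu^g((V-U_A)^21_A)\le CP^0(\vartheta^21_{A\times A}).$$
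Moreover $P^0(\vartheta^2)\lesssim\epsilon^{-1}J$, by (14) and $|\vartheta|\lesssim\epsilon^{-1}$. Lemma B.3 now yields
$$\Lambda^2:=\mu^g(U^2)+\nu^g(V^2)\lesssim\epsilon^{-1}J+\epsilon^{-2}\mathcal D.$$

On the other hand, $J=(e^\vartheta P^0-P^0)(U-V)$. The first marginal of $e^\vartheta P^0-P^0$ has density $1-m-\int\mathsf p\,d\nu^g$ with respect to $\mu^g$. By (10) and (12), its $L^2(\mu^g)$ norm is $\lesssim\sqrt{\mathcal D}$. The second marginal is treated in the same way, so $J\lesssim\Lambda\sqrt{\mathcal D}$. Combining the two inequalities gives
$$\Lambda\lesssim\epsilon^{-1}\sqrt{\mathcal D},\qquad J\lesssim\epsilon^{-1}\mathcal D.\tag{17}$$
With (16), this proves the first claim.

**Step 5: the bound on $P(r)$.** Pairs involving a bad cell contribute $\tilde O(\mathcal D)$. The remaining pairs contribute
$$P^0(r)+P^0(r\vartheta)+P^0(r\Phi(\vartheta)).$$
By (10), the first term equals $\iint r\mathsf p\,d(\mu^g-\mu)\,d(\nu^g-\nu)$ up to a negligible error. By (11) and (12), this is $\lesssim\epsilon\sum_A\alpha(A)\delta_A\bar\delta_A\lesssim\epsilon\mathcal D$.

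By (10) and (12), the functions $\int r\mathsf p\,d\nu^g$ and $\int r\mathsf p\,d\mu^g$ have norms $\lesssim\epsilon\sqrt{\mathcal D}$ in $L^2(\mu^g)$ and $L^2(\nu^g)$. The second term is therefore $\lesssim\Lambda\epsilon\sqrt{\mathcal D}\lesssim\mathcal D$.

Since $|r|\lesssim\epsilon+|x-x'|^2$, the bounds (14), (15) and (17) show that the third term is $\lesssim\epsilon J+\mathcal D\lesssim\mathcal D$. ∎

**Lemma B.5.** *Put $\beta_N=\mathbf T_\#\nu_N$ and $\rho_N=(\mathbf S_N)_\#\mu_N$. For admissible $h$,*
$$(\rho_N-\rho^\epsilon)(h)=(\beta_N-\beta^\epsilon)(h)-(\mu_N-\mu)(u)-(\nu_N-\nu)(v)+\tilde O(\mathcal D),\tag{18}$$
*where $u,v$ do not depend on $\mu_N,\nu_N$ and are $\tilde O(\epsilon)$ on $B$.*

*Suppose further that $h>0$ and that the first two derivatives of $\log h$ are $\tilde O(1)$ on centered balls of radius $O(\log N)$. Then we may also arrange $\mu(u^2)+\nu(v^2)\lesssim\beta(h^2)$, up to a negligible term.*

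*Proof.* By Taylor's formula and the first part of Lemma B.4,
$$P(H)=\beta_N(h)-\mu_N\big(h(\mathbf S)+\nabla h(\mathbf S)\cdot(\mathbf S_N-\mathbf S)\big)=\beta_N(h)-\rho_N(h)+\tilde O(\mathcal D).$$
By the second part, $P(H)=\mu_N(u)+\nu_N(v)+\tilde O(\mathcal D)$. Subtracting the truncation of (7) gives (18).

For the last claim, let $\pi=\mathsf p\,\mu\otimes\nu$ and $s(x,x')=u(x)+v(x')$. All of the following estimates hold up to negligible terms. By (10), $\pi(rs)=0$, so $\pi(s^2)\le\pi(H^2)$. On near pairs the hypothesis on $h$ gives $|H|\lesssim\epsilon h(y)$. Hence $\pi(s^2)\lesssim\epsilon^2\beta(h^2)$.

Apply Jensen's inequality as in Step 4, now to the square function. It bounds both the within-cell variances of $u$ and the squared increments of its cell means, summed with weights $\alpha(A)$, by $C\pi(s^2)$. Lemma B.3 then gives a constant $c_0=\tilde O(\epsilon)$ with $\mu((u-c_0)^2)\lesssim\epsilon\beta(h^2)$. The same bound follows for $v+c_0=s-(u-c_0)$. Replacing $(u,v)$ by $(u-c_0,v+c_0)$ preserves (18). ∎

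### C. Induction on Time

Let $\operatorname{vol}(\phi)$ be the Lebesgue measure of $B\cap\{\phi\ne0\}$. We prove two statements for every $p\ge2$.

**(R$_t$)** Uniformly in $x\in B$,
$$\|(\rho_{t-1,N}-\rho_{t-1}^\epsilon)(\ell_t(x|\cdot))\|_p\lesssim\sqrt{\beta_t(x)/N}+\tau,$$
and likewise with $(q_t,\alpha_t)$ in place of $(\ell_t,\beta_t)$.

**(H$_t$)** Uniformly over deterministic measurable $\phi$ with $|\phi|\le1$,
$$\|(\beta_{t,N}-\beta_t^\epsilon)(\phi)\|_p\lesssim\sqrt{\beta_t(\phi^2)/N}+N^{-1}+\tau\operatorname{vol}(\phi),$$
and likewise with $\alpha$ in place of $\beta$.

Let $\Omega$ be the event that all $|\xi_s^i|\le(\log N)^{2/3}$. Its complement has negligible probability. Resampled particles lie in the convex hull of the current ones. Thus, on $\Omega$, all particles and their preimages under the maps $\mathbf T_s$ lie in $B$. Statement (R$_0$) is trivial.

**(R$_t$) implies (H$_t$).** We may assume that $\phi$ vanishes outside $B$. Put
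$$\eta_N(\phi)=M_t(\phi)+\rho_{t-1,N}(L_t\phi),\qquad\eta^\epsilon=\rho_{t-1}^\epsilon L_t.$$
Then $\beta_{t,N}=\eta_N/\eta_N(1)$, and $\beta_t^\epsilon$ differs negligibly from $\eta^\epsilon/\eta^\epsilon(1)$ in total variation. Integrating (R$_t$) against $|\phi|$ and against $\phi^2$ gives
$$\|(\rho_{t-1,N}-\rho_{t-1}^\epsilon)(L_t\phi)\|_p\lesssim\sqrt{\beta_t(\phi^2)/N}+\tau\operatorname{vol}(\phi),$$
$$\|\rho_{t-1,N}(L_t(\phi^2))\|_p\lesssim\beta_t(\phi^2)+\tau\operatorname{vol}(\phi).$$
Given the past, the summands of $M_t(\phi)$ are independent, centered and bounded. Bernstein's inequality gives
$$\|M_t(\phi)\|_p\le CN^{-1/2}\|\rho_{t-1,N}(L_t(\phi^2))\|_p^{1/2}+CN^{-1}.$$
Hence $(\eta_N-\eta^\epsilon)(\phi)$ obeys the bound in (H$_t$).

Taking $\phi=1$ and $p$ large shows that $\eta_N(1)\ge Z_t/2$ outside an event of negligible probability. There, up to a negligible error,
$$(\beta_{t,N}-\beta_t^\epsilon)(\phi)=\eta_N(1)^{-1}(\eta_N-\eta^\epsilon)\big(\phi-\beta_t^\epsilon(\phi)\big).\tag{19}$$
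For $\phi$ supported in $B$, we have $|\beta_t^\epsilon(\phi)|\le C\min\{\beta_t(\phi^2)^{1/2},\operatorname{vol}(\phi)\}$. This proves (H$_t$) for $\beta$. The proof for $\alpha$ is the same, with unit weights.

**(H$_t$) implies (R$_{t+1}$).** Take $\mu_N=\alpha_{t,N}$ and $\nu_N=(\mathbf T_t^{-1})_\#\beta_{t,N}$. Rescale a cell $A$ to the unit cube. A function with $\|w\|_A\le1$ extends to a periodic function on a larger cube, with bounded $C^{d+1}$ norm. Its Fourier coefficients are $O(\langle n\rangle^{-d-1})$. If $\chi_n$ are the Fourier modes, then
$$\Delta_A\le C\sum_{n\in\mathbb Z^d}\langle n\rangle^{-d-1}\big(|(\mu_N-\mu)(\chi_n1_A)|+|(\nu_N-\nu)(\chi_n1_A)|\big).$$
Both $A$ and $\mathbf T_t(A)$ have volume $O(\epsilon^{d/2})$, and $\tau\epsilon^{d/2}=1/N$. So (H$_t$) gives
$$\|\Delta_A\|_{2p}\lesssim\sqrt{\alpha_t(A)/N}+1/N.$$
In the definition of $\mathcal D$, use the first entry of the minimum if $\alpha_t(A)\ge1/N$ and the second otherwise. Each cell contributes $\tilde O(1/N)$ in $L^p$. There are $\tilde O(\epsilon^{-d/2})$ cells, so
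$$\|\mathcal D\|_p\lesssim\tau.\tag{20}$$

By Assumption V.1, the functions $h=\ell_{t+1}(x|\cdot)$ satisfy all hypotheses of Lemma B.5, uniformly in $x\in B$. Also $\beta_t(h^2)\le C\beta_{t+1}(x)$. Use (18) on $\Omega$, apply (H$_t$) to its three linear terms, and use (20). Since $\operatorname{vol}\lesssim1$, this gives (R$_{t+1}$). The case $h=q_{t+1}(x|\cdot)$ is identical, and the induction is complete.

**Proof of (2) and (3).** Apply (19) at time $s$ to $\psi_s$. We have $\beta_s^\epsilon(\psi_s)=O(\epsilon)$ and $\|\eta_N(1)-Z_s\|_{2p}\lesssim\epsilon+N^{-1/2}+\tau$. Hölder's inequality therefore gives, in $L^p$,
$$(\beta_{s,N}-\beta_s^\epsilon)(\psi_s)=\frac{M_s(\psi_s)}{Z_s}+(\rho_{s-1,N}-\rho_{s-1}^\epsilon)(\psi_{s-1})+\tilde O(\epsilon N^{-1/2}+\tau).$$
For $s=0$ the middle term vanishes. For $s\ge1$, the function $\psi_{s-1}$ is admissible by Lemma A.1. Since $u,v=\tilde O(\epsilon)$, the estimates (18), (H$_{s-1}$) and (20) give
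$$(\rho_{s-1,N}-\rho_{s-1}^\epsilon)(\psi_{s-1})=(\beta_{s-1,N}-\beta_{s-1}^\epsilon)(\psi_{s-1})+\tilde O(\epsilon N^{-1/2}+\tau).$$
Telescope over $s\le t$. The terms of $\beta_t^\epsilon$ of orders $K,\dots,M$ have total variation $O(\epsilon^K)$, which proves (2).

Finally, (8) gives $\hat\beta_s(\psi_s)=\hat\rho_{s-1}(\psi_{s-1})+O(\epsilon^2)$. Applying (7) and telescoping proves (3). ∎

## Appendix C. Proof of Proposition V.2

The coefficients $c_j=(-1)^{j-1}\binom Kj$ satisfy $\sum_jc_j=1$ and $\sum_jc_jj^k=0$ for $1\le k<K$. Also
$$\epsilon_N^K=(N\epsilon_N^{d/2})^{-1}=N^{-2K/(d+2K)}.$$
For $|\psi|\le1$, Proposition V.1 therefore gives, in $L^2$,
$$\beta_{t,N}^{\rm ex}(\psi)-\beta_t(\psi)=\sum_jc_j\mathcal M_t^{[j]}(\psi)+\tilde O\big(\epsilon_NN^{-1/2}+N^{-2K/(d+2K)}\big).\tag{21}$$
Each martingale has $L^2$ norm at most $CN^{-1/2}$. If $K>d/2$, the remainder is $o(N^{-1/2})$. This proves both MSE bounds for $\beta$. Replacing $\ell_t$ by $q_t$ at the last time proves them for $\alpha$.

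For the limit theorem, define ideal particles with the same noise:
$$\bar x_s^i=\Gamma_s(\bar z_{s-1}^i,\xi_s^i),\qquad\bar z_s^i=\mathbf T_s(\bar x_s^i),\qquad\bar z_{-1}^i=0.$$
Their paths are i.i.d., with $\bar x_s^i\sim\alpha_s$ and $\bar z_s^i\sim\beta_s$. Let $\bar{\mathcal M}$ be $\mathcal M_t(\psi)$ computed from them. It is an average of $N$ bounded i.i.d. centered variables with variance $\sigma_t^2(\psi)$.

In each run the particles are exchangeable. Lemma B.4 and (20) give
$$\mathbb E\big[1_\Omega|\tilde x_s^1-\mathbf T_s(x_s^1)|^2\big]\lesssim\tau+\epsilon^2.$$
By continuity and induction, $(\tilde x_{s-1}^1,x_s^1)\to(\bar z_{s-1}^1,\bar x_s^1)$ in probability. Orthogonality of the summands gives
$$N\,\mathbb E|\mathcal M_t(\psi)-\bar{\mathcal M}|^2\le C\sum_{s\le t}\mathbb E\big|\omega_s(\tilde x_{s-1}^1,x_s^1)\psi_s(x_s^1)-\omega_s(\bar z_{s-1}^1,\bar x_s^1)\psi_s(\bar x_s^1)\big|^2.$$
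Each term with continuous $\psi_s$ tends to zero. Only $\psi_t$ can be discontinuous. Approximate it in $L^2(\alpha_t)$ by bounded continuous functions $\phi$. By (H$_t$), $\mathbb E[(\psi_t-\phi)^2(x_t^1)]\to\alpha_t((\psi_t-\phi)^2)$, so that term also tends to zero.

Since $\sum_jc_j=1$, the right side of (21) equals $\bar{\mathcal M}+o(N^{-1/2})$ in $L^2$ when $K>d/2$. Both limits follow. ∎

## Appendix D. Proof of Proposition VI.1

Assumption V.1 follows from the change-of-variables formula. Call a smooth density $e^{-W}$ *asymptotically Gaussian* if $\nabla^2W(x)$ has a positive definite limit as $|x|\to\infty$. Such a density satisfies the inequality in Assumption V.3.

**Step 1: all $\alpha_t,\beta_t$ are asymptotically Gaussian.** The property is preserved by $\mathcal T$ and by multiplication by $g_t$. It remains to consider
$$\varrho(x)=\int\mathcal N(x;m(z),\Sigma)\,e^{-W(z)}dz,$$
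where $\nabla^2W\to\Pi\succ0$ and $m$ has linear part $A$ at infinity. We have
$$-\nabla^2\log\varrho(x)=\Sigma^{-1}-\Sigma^{-1}\operatorname{Cov}(m(z)\,|\,x)\,\Sigma^{-1}.$$
Outside a compact set, the conditional density of $z$ is proportional to $\exp(x^\top\Sigma^{-1}Az-\tilde W(z))$, where $\nabla^2\tilde W\to\tilde\Pi=\Pi+A^\top\Sigma^{-1}A$. The compact set contributes $e^{O(|x|)}$ to a total mass of at least $e^{c|x|^2}$, so it can be ignored as $|x|\to\infty$.

A maximizer $z_*$ of the exponent tends to infinity with $x$. At $z_*+w$, the exponent minus its maximum converges to $-\frac12w^\top\tilde\Pi w$. It is at most $-c|w|^2+C|w|$, since a segment has bounded length inside a fixed compact set. By dominated convergence, $\operatorname{Cov}(m(z)|x)\to A\tilde\Pi^{-1}A^\top$. Hence $-\nabla^2\log\varrho\to(\Sigma+A\Pi^{-1}A^\top)^{-1}\succ0$.

**Step 2: the optimal map between such densities is Lipschitz.** We adapt Caffarelli's maximum principle [24], with a growth bound in the style of [25]. See [26], [27] for related results.

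Let $\mathbf T=\nabla\varphi$ send $\alpha$ to $\beta=e^{-W}$. By (F4) it is a diffeomorphism, so $\varphi$ is superlinear. Normalize $\varphi\ge0$. By monotonicity, $\mathbf T$ maps the unit ball centered at $x+2\mathbf T(x)/|\mathbf T(x)|$ into $\{|y|\ge|\mathbf T(x)|/3\}$. This ball has $\alpha$-mass at least $e^{-C\langle x\rangle^2}$, and $\beta$ is sub-Gaussian. Hence $|\mathbf T(x)|\le C\langle x\rangle$.

For $|h|\le1$ and $0<\delta\le1$, the function
$$\Psi(x)=\varphi(x+h)+\varphi(x-h)-(2+\delta)\varphi(x)$$
therefore attains its maximum at some $x_0$. The first-order condition gives $\mathbf T(x_0\pm h)=y_0\pm v$ for some $v$, with $y_0=(1+\delta/2)\mathbf T(x_0)$. The second-order condition, concavity of $\log\det$, the Monge–Ampère equation and boundedness of $\nabla^2\log\alpha$ give
$$W(y_0+v)+W(y_0-v)-2W(\mathbf T(x_0))\le C|h|^2+d\delta.$$
Since $y\cdot\nabla W(y)\ge-C$, we have $W(\mathbf T(x_0))\le W(y_0)+C\delta$. Thus
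$$W(y_0+v)+W(y_0-v)-2W(y_0)\le C(|h|^2+\delta).$$
The left side is at least $c|v|^2-C|v|$, so $|v|\le C$. If $|y_0|$ exceeds a large constant, the left side is at least $c|v|^2$. Otherwise $x_0$ lies in a fixed compact set, and $|v|\le C|h|$ by smoothness. In both cases,
$$\sup\Psi\le2v\cdot h\le C|h|(|h|^2+\delta)^{1/2}.$$
Letting $\delta\to0$ at each fixed $x$ gives $\nabla^2\varphi\preceq CI$. Exchanging $\alpha$ and $\beta$ bounds the inverse map, which proves Assumption V.2. ∎
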